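# A short proof of the limit theorems for a change-point estimator in the mean function of functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aue, Gabrys, Horváth and Kokoszka obtained the limit distribution of a principal component estimator for the time of a mean change in functional observations, for both fixed and shrinking changes. We derive the two limits from one short argument. By the Cauchy–Schwarz inequality, the estimator is an exact maximizer of a scalar cumulative sum, and a single uniform bound compares this sum with a random walk. The factor $\log\log n$ in the original assumptions is not needed. Examples show that the original statements require a sign correction, a proviso on ties and an eigenvalue gap.

**Keywords:** Change-point estimation; Cumulative sums; Functional principal components

**Abbreviated Title:** Functional change-point limits

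**AMS Subject Classification:** Primary 62H25, 62G20; Secondary 60F17

## 1 Introduction

When curves are recorded one after another, an unnoticed change in their mean distorts the principal components and any analysis built on them. Berkes *et al.* (2009) proposed a test for such a change. Aue, Gabrys, Horváth and Kokoszka (2009), cited below as AGHK, studied the associated estimator of its location. Their results extend scalar theory going back to Hinkley (1970) and Bhattacharya and Brockwell (1976); see Csörgő and Horváth (1997). Later developments include Aston and Kirch (2012) on epidemic changes in dependent data, and Aue, Rice and Sönmez (2018) on estimation without dimension reduction.

This paper gives a simpler proof of the two limit theorems of AGHK. The observations take values in $\mathcal L^2(\mathcal T)$, with $\mathcal T$ compact, and satisfy

$$X_i=\mu+\Delta\,\mathbb I\{i>k^*\}+Y_i,\qquad 1\le i\le n,\qquad k^*=\lfloor\theta n\rfloor,\quad 0<\theta<1. \tag{1.1}$$

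The functions $\mu$ and $\Delta$ are deterministic, and $\Delta$ may depend on $n$. The errors are independent and identically distributed, with mean zero and $\mathbb E\|Y_1\|^4<\infty$. Write $x\otimes y$ for the operator $z\mapsto\langle y,z\rangle x$, and set

$$K=\mathbb E[Y_1\otimes Y_1],\qquad \hat K=\frac1n\sum_{i=1}^n(X_i-\bar X_n)\otimes(X_i-\bar X_n).$$

Eigenvalues are listed in decreasing order and eigenfunctions are orthonormal. The eigenpairs of $\hat K$ are $(\hat\lambda_\ell,\hat\varphi_\ell)$. As in AGHK, an integer $d$ is fixed and the eigenvalues of $K$ satisfy

$$\lambda_1>\dots>\lambda_d>\lambda_{d+1}. \tag{1.2}$$

The estimator maximizes a squared norm of cumulative sums. AGHK expand the increments of this criterion into four products for each coordinate and each side of $k^*$. They estimate the products far from $k^*$ and near $k^*$, and then repeat the work for shrinking changes. This takes ten lemmas, the law of the iterated logarithm, and an eigenfunction result from Berkes *et al.* (2009).

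We avoid the expansion by an elementary observation: *if $w$ is a longest vector among $z_1,\dots,z_n$, then $w$ also maximizes the linear functional $\langle w,\cdot\rangle$ on these vectors.* The estimator is therefore an exact maximizer of a scalar cumulative sum. The direction $w$ is random, but the triangle inequality locates it without any preliminary consistency result. One bound then gives both the rate and the limit, on both sides of $k^*$ and for both types of change.

Several ingredients have precedents. Dümbgen (1991) studied change-point estimators defined by random seminorms. Wang and Samworth (2018) project cumulative sums on an estimated direction, and Wang, Yu and Rinaldo (2021) use a norm-attaining "shadow vector" to reach a scalar problem. Both papers use the reduction to obtain localization rates. Our maximal inequality is of the type of Hájek and Rényi (1955), which Bai (1994) applied to change-points. The operator inequality in Lemma 4.1 is classical; see Kittaneh (1985). We prove both inequalities where they are used.

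Section 2 states the theorems. Section 3 shows why their wording must differ in three respects from that of AGHK, and Section 4 contains the proofs.

## 2 The estimator and its limit distribution

The estimator $\hat k_n^*$ of AGHK is the smallest maximizer over $1\le k\le n$ of

$$\hat Q_n(k)=\frac1n\sum_{\ell=1}^d\frac1{\hat\lambda_\ell}\Big\langle\sum_{i=1}^k(X_i-\bar X_n),\hat\varphi_\ell\Big\rangle^2 .$$

Terms with $\hat\lambda_\ell=0$ are dropped throughout. In model (1.1), the operator $\hat K$ estimates

$$K_A=K+\theta(1-\theta)\,\Delta\otimes\Delta, \tag{2.1}$$

whose eigenpairs are denoted by $(\gamma_\ell,\psi_\ell)$. We assume that its leading $d$ eigenvalues are separated from the others:

$$\liminf_{n\to\infty}\,(\gamma_d-\gamma_{d+1})>0. \tag{2.2}$$

AGHK use such a separation tacitly when they invoke the convergence of $\hat\varphi_\ell$ to $\pm\psi_\ell$. Since $\lambda_\ell\le\gamma_\ell\le\lambda_\ell+\|\Delta\|^2$, condition (2.2) follows from (1.2) whenever $\|\Delta\|\to0$.

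It is convenient to number the errors from the change-point. Let $(\varepsilon_i)_{i\in\mathbb Z}$ be independent copies of $Y_1$ and take $Y_i=\varepsilon_{i-k^*}$. This does not alter the distribution of the sample. Define

$$\boldsymbol\delta=\big(\gamma_\ell^{-1/2}\langle\Delta,\psi_\ell\rangle\big)_{\ell\le d},\qquad \boldsymbol\xi_i=\big(\gamma_\ell^{-1/2}\langle\varepsilon_i,\psi_\ell\rangle\big)_{\ell\le d},$$

and the two-sided random walk

$$P(j)=\begin{cases}(1-\theta)\|\boldsymbol\delta\|_2^2\,j+\sum_{i=j+1}^{0}\boldsymbol\delta^T\boldsymbol\xi_i,& j\le0,\\[4pt] -\theta\|\boldsymbol\delta\|_2^2\,j-\sum_{i=1}^{j}\boldsymbol\delta^T\boldsymbol\xi_i,& j>0.\end{cases} \tag{2.3}$$

**Theorem 2.1** *Assume (2.2), and let $\Delta$ be fixed with $\boldsymbol\delta\ne\mathbf 0$. Then the set $\mathcal M$ of maximizers of $P$ is almost surely finite and nonempty, and*

$$\mathbb P\big(\hat k_n^*-k^*\in\mathcal M\big)\to1\qquad(n\to\infty). \tag{2.4}$$

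*In particular, if the maximizer is almost surely unique, then*

$$\hat k_n^*-k^*\xrightarrow{\mathcal D}\min\Big\{k:P(k)=\sup_jP(j)\Big\}. \tag{2.5}$$

The maximizer is unique, for instance, if $\boldsymbol\delta^T\boldsymbol\xi_1$ has no atoms, because then no difference $P(j)-P(j')$ with $j\ne j'$ has an atom.

For shrinking changes, let $W$ be a two-sided standard Brownian motion and put

$$V(t)=m(t)+W(t),\qquad m(t)=\begin{cases}(1-\theta)t,&t\le0,\\-\theta t,&t>0.\end{cases}$$

**Theorem 2.2** *Assume (2.2), and let $\boldsymbol\delta=\boldsymbol\delta_n$ satisfy $\|\boldsymbol\delta_n\|_2\to0$ and $n\|\boldsymbol\delta_n\|_2^2\to\infty$. Then*

$$\|\boldsymbol\delta_n\|_2^2\,\big(\hat k_n^*-k^*\big)\xrightarrow{\mathcal D}\min\Big\{t:V(t)=\sup_uV(u)\Big\}\qquad(n\to\infty).$$

AGHK impose the stronger condition $n\|\boldsymbol\delta_n\|_2^2/\log\log n\to\infty$. Ours is the analogue of the condition that Aue, Rice and Sönmez (2018) use for their estimator. Theorem 2.2 does not require $\|\Delta\|\to0$, nor convergence of the direction of $\boldsymbol\delta_n$.

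Apart from this improvement, the statements differ from those of AGHK in three ways. They have a plus sign before the second sum in (2.3), they assert (2.5) even when $P$ has several maximizers, and they do not list (2.2). Read literally, their statements are false on each of these counts, as the next section shows.

## 3 Behavior in three examples

In all examples $d=1$, $\theta=1/2$, $n$ is even, and $e_1,e_2$ are orthonormal. The first two have $\Delta=2e_1$ and $\varepsilon_i=u_ie_1$, with $u_i$ of mean zero and variance one. Then $\gamma_1=2$, $\gamma_2=0$, $\|\boldsymbol\delta\|_2^2=2$ and $\boldsymbol\delta^T\boldsymbol\xi_i=u_i$.

**Example 3.1 (the sign).** The sign in (2.3) is immaterial for symmetric errors. Suppose instead that $1+u_i$ is standard exponential. Then $P(j)<0$ for all $j>0$, so $\mathbb P(\hat k_n^*>k^*)\to0$ by (2.4). With the opposite sign, $P(1)=u_1-1$ would be unbounded above and independent of the finite variable $\sup_{j\le0}P(j)$. The limit in (2.5) would then be positive with positive probability.

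**Example 3.2 (ties).** Let $u_i=\pm1$ with equal probabilities. With either sign convention $P\le0=P(0)$, so the right side of (2.5) is at most zero.

Take $\mu=-e_1$ and write $X_i=x_ie_1$, so that $x_i\in\{-2,0\}$ before the change and $x_i\in\{0,2\}$ after it. By the central limit theorem, the probability of $\{\bar x_n>0,\ x_{k^*+1}=0\}$ tends to $1/4$. On this event $\sum_{i\le k}(\bar x_n-x_i)$ is positive and strictly increasing for $1\le k\le k^*+1$, and hence $\hat k_n^*>k^*$. Thus (2.5) fails, although (2.4) holds. For general results on limits with several maximizers, see Ferger (2004) and Seijo and Sen (2011).

**Example 3.3 (the gap).** Take Gaussian errors with $K=e_1\otimes e_1+\frac12e_2\otimes e_2$, and let $\Delta=2(pe_1+qe_2)$. If $p=0$ and $q^2=1/2$, then $\gamma_1=\gamma_2$, and neither $\psi_1$ nor $\|\boldsymbol\delta\|_2$ is determined.

Now let $p=n^{-1-\beta}$ and $q=(1/2-1/n)^{1/2}$, with $\beta\in\{1/8,1/4\}$. Then $\gamma_1>\gamma_2$, both tend to one, and the angle $\phi$ from $e_1$ to $\psi_1$ satisfies $\tan2\phi=2pq/(p^2+1/n)$. It follows that $\|\boldsymbol\delta_n\|_2\sim n^{-\beta}$, so both values of $\beta$ meet the conditions stated by AGHK. The means of the two Gaussian samples differ by $O(1/n)$ per observation, so the total variation distance between the samples tends to zero. Therefore $n^{-2\beta}(\hat k_n^*-k^*)$ cannot have a nondegenerate limit for both values of $\beta$.

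## 4 Proofs

Subsection 4.1 applies under the assumptions of either theorem. The two cases are separated only for the final passage to the limit.

### 4.1 Preliminary calculations

For operators, $\|\cdot\|$ denotes the Hilbert–Schmidt norm, which dominates the operator norm. Put

$$A=\sum_{\ell=1}^d\gamma_\ell^{-1/2}\psi_\ell\otimes\psi_\ell,\qquad \hat A=\sum_{\ell=1}^d\hat\lambda_\ell^{-1/2}\hat\varphi_\ell\otimes\hat\varphi_\ell,\qquad a=A\Delta,\qquad s=\|a\|=\|\boldsymbol\delta\|_2 .$$

Then $\|A\|^2\le d/\lambda_d$, and in both theorems $s=O(1)$ and $n^{-1/2}=o(s)$. Define $T_j$, $j\in\mathbb Z$, by $T_0=0$ and $T_j-T_{j-1}=\varepsilon_j$. In this notation,

$$P(j)=s^2m(j)-\langle Aa,T_j\rangle. \tag{4.1}$$

The criterion is $n\hat Q_n(k)=\|\hat AC(k)\|^2$, where

$$C(k)=\sum_{i=1}^k(\bar X_n-X_i)=g(k)\Delta-U(k), \tag{4.2}$$

$$g(k)=\min(k,k^*)-\theta_nk,\qquad \theta_n=\frac{k^*}{n},\qquad U(k)=\sum_{i=1}^k(Y_i-\bar Y_n).$$

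Note that $0\le g(k)\le g(k^*)\sim\theta(1-\theta)n$.

Let $\sigma^2=\mathbb E\|Y_1\|^2$. Doob's $L^2$ inequality, applied to the submartingales $(\|T_{j}\|)_{j\ge0}$ and $(\|T_{-j}\|)_{j\ge0}$, gives $\mathbb E\max_{|j|\le x}\|T_j\|^2\le8\sigma^2x$ for all $x>0$. Taking $x=n$ yields

$$\|\bar Y_n\|=O_P(n^{-1/2}),\qquad \max_{k\le n}\|U(k)\|=O_P(n^{1/2}). \tag{4.3}$$

The same inequality gives

$$R:=\sup_{j\in\mathbb Z}\frac{s\|T_j\|}{(1+s^2|j|)^{3/4}}=O_P(1), \tag{4.4}$$

since summing over the blocks $2^\nu\le1+s^2|j|<2^{\nu+1}$ shows that $\mathbb ER^2\le16\sigma^2\sum_{\nu\ge0}2^{-\nu/2}$ for every $s$.

**Lemma 4.1** *We have $\|\Delta\|=O(1)$ and $\|\hat A-A\|=o_P(s)$.*

**Proof.** The first claim needs proof only when $s\to0$. By (2.1), $\gamma_1=\langle K_A\psi_1,\psi_1\rangle\le\lambda_1+\gamma_1s^2$. Hence $\gamma_1$ is bounded, and so is $\theta(1-\theta)\|\Delta\|^2\le\gamma_1$.

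Since $X_i-\bar X_n=Y_i-\bar Y_n+(\theta_n-\mathbb I\{i\le k^*\})\Delta$,

$$\hat K=\frac1n\sum_{i=1}^nY_i\otimes Y_i-\bar Y_n\otimes\bar Y_n+\theta_n(1-\theta_n)\Delta\otimes\Delta-\frac{U(k^*)\otimes\Delta+\Delta\otimes U(k^*)}{n}.$$

The first term has mean squared distance at most $\mathbb E\|Y_1\|^4/n$ from $K$. With (4.3), this gives $\|\hat K-K_A\|=O_P(n^{-1/2})$.

Let $\rho=\gamma_d-\gamma_{d+1}$. Define a continuous function $f$ to be zero for $x\le\gamma_{d+1}+\rho/3$, equal to $x^{-1/2}$ for $x\ge\gamma_d-\rho/3$, and linear in between. Since $\gamma_d\ge\max(\rho,\lambda_d)$, its Lipschitz constant is at most $\kappa=4/(\rho\sqrt{\lambda_d})$, which is bounded by (2.2).

Clearly $A=f(K_A)$. By Weyl's inequality $|\hat\lambda_\ell-\gamma_\ell|\le\|\hat K-K_A\|$, we also have $\hat A=f(\hat K)$ with probability tending to one. On that event, completing both systems of eigenfunctions to orthonormal bases, we obtain

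$$\begin{aligned}\|\hat A-A\|^2&=\sum_{i,\ell}\big(f(\hat\lambda_i)-f(\gamma_\ell)\big)^2\langle\hat\varphi_i,\psi_\ell\rangle^2\\&\le\kappa^2\sum_{i,\ell}(\hat\lambda_i-\gamma_\ell)^2\langle\hat\varphi_i,\psi_\ell\rangle^2=\kappa^2\|\hat K-K_A\|^2 .\end{aligned}$$

Thus $\|\hat A-A\|=O_P(n^{-1/2})=o_P(s)$. □

The next lemma replaces the quadratic criterion by a linear one.

**Lemma 4.2** *There is a random $w$ with $\|w-a\|=o_P(s)$ such that $\hat k_n^*$ maximizes $\langle w,\hat AC(k)\rangle$ over $1\le k\le n$.*

**Proof.** Let $z_k=\hat AC(k)/g(k^*)$ and $w=z_{\hat k_n^*}$. By the definition of the estimator, $w$ is a longest vector among the $z_k$. Hence

$$\langle w,z_k\rangle\le\|w\|\,\|z_k\|\le\|w\|^2=\langle w,z_{\hat k_n^*}\rangle,$$

which is the maximizing property.

Put $b=\hat A\Delta$ and $c_k=g(k)/g(k^*)\in[0,1]$. By (4.2), (4.3) and Lemma 4.1,

$$h:=\max_k\|z_k-c_kb\|=O_P(n^{-1/2}).$$

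Since $\|b\|-h\le\|z_{k^*}\|\le\|w\|\le c_{\hat k_n^*}\|b\|+h$, it follows that

$$\|w-b\|\le(1-c_{\hat k_n^*})\|b\|+h\le3h=o_P(s).$$

Finally, $\|b-a\|=o_P(s)$ by Lemma 4.1. □

Consequently $\hat\jmath=\hat k_n^*-k^*$ maximizes

$$L_n(j)=\big\langle\hat Aw,\,C(k^*+j)-C(k^*)\big\rangle,\qquad j\in J_n=\{1-k^*,\dots,n-k^*\}.$$

**Lemma 4.3** *There are random variables $\alpha_n=o_P(1)$ such that*

$$|L_n(j)-P(j)|\le\alpha_n\,(1+s^2|j|)\qquad\text{for all }j\in J_n. \tag{4.5}$$

*Moreover, $s^2|\hat\jmath|=O_P(1)$.*

**Proof.** By (4.2),

$$C(k^*+j)-C(k^*)=m(j)\Delta-T_j+jr_n,\qquad r_n=\bar Y_n+(\theta-\theta_n)\Delta .$$

Comparison with (4.1) gives

$$L_n(j)-P(j)=\big(\langle w,\hat A\Delta\rangle-s^2\big)m(j)+\langle\hat Aw,r_n\rangle j-\langle\hat Aw-Aa,T_j\rangle .$$

By (4.3) and the preceding lemmas, the vectors $w-a$, $\hat A\Delta-a$, $\hat Aw-Aa$ and $r_n$ all have norm $o_P(s)$, while $\|a\|=s$. The coefficients of $m(j)$ and $j$ are therefore $o_P(s^2)$. As $|m(j)|\le|j|$, the right side is bounded in absolute value by $o_P(1)(s^2|j|+s\|T_j\|)$, where the factor $o_P(1)$ does not depend on $j$. Now (4.4) gives (4.5).

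Let $c=\min(\theta,1-\theta)$, so that $m(j)\le-c|j|$, and let $y=1+s^2|\hat\jmath|$. By (4.1), (4.4) and (4.5),

$$0=L_n(0)\le L_n(\hat\jmath)\le-c(y-1)+\|A\|R\,y^{3/4}+\alpha_ny .$$

On the event $\{\alpha_n\le c/2\}$ this forces $y^{1/4}\le2+2\|A\|R/c$. Hence $y=O_P(1)$. □

### 4.2 Proof of Theorem 2.1

Here neither $s$ nor $P$ depends on $n$. By the strong law of large numbers, $P(j)\to-\infty$ almost surely as $|j|\to\infty$. So, almost surely, $\mathcal M$ is finite and nonempty and

$$G=\max_jP(j)-\max_{j\notin\mathcal M}P(j)>0.$$

Let $\tau=\min\mathcal M$. With probability tending to one, $\tau\in J_n$. In that case $L_n(\hat\jmath)\ge L_n(\tau)$, and Lemma 4.3 gives

$$P(\tau)-P(\hat\jmath)\le\alpha_n\big(2+s^2|\tau|+s^2|\hat\jmath|\big)=o_P(1).$$

If $\hat\jmath\notin\mathcal M$, the left side is at least $G$. This proves (2.4), and (2.5) follows when $\mathcal M=\{\tau\}$ almost surely. □

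### 4.3 Proof of Theorem 2.2

We use three standard results.

**(a) Invariance principle** (Prokhorov, 1956). For each $n$, let $Z_{n,1},Z_{n,2},\dots$ be independent, identically distributed and centered, with $\mathbb EZ_{n,1}^2\to1$ and $\sup_n\mathbb EZ_{n,1}^4<\infty$. If $0<s=s_n\to0$, the polygonal line through the points $(s^2j,\ s\sum_{i\le j}Z_{n,i})$ converges weakly to standard Brownian motion in each $C[0,N]$.

**(b) Uniqueness** (Kim and Pollard, 1990, Lemma 2.6). A continuous Gaussian process on $\mathbb R$ whose increments between distinct points have positive variance almost surely has at most one maximizer.

**(c) Argmax theorem** (van der Vaart and Wellner, 1996, Theorem 3.2.2). Let continuous processes $M_n$ on $\mathbb R$ converge weakly to $M$ in each $C[-N,N]$, and let $M$ almost surely have a unique maximizer. Then any tight sequence of maximizers of $M_n$ converges to it in distribution.

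Extend $P$ and $L_n$ to the real line by linear interpolation, keeping $L_n$ constant beyond the ends of $J_n$. By (2.1), the covariance matrix of $\boldsymbol\xi_i$ is $I_d-\theta(1-\theta)\boldsymbol\delta\boldsymbol\delta^T$. The centered variables $\boldsymbol\delta^T\boldsymbol\xi_i/s$ therefore have variance $1-\theta(1-\theta)s^2\to1$. They are bounded in absolute value by $\|A\|\|\varepsilon_i\|$, so their fourth moments are bounded.

Since $s^2m(t/s^2)=m(t)$, applying (a) to the two independent halves of the walk shows that $P(\cdot/s^2)$ converges weakly to $V$ in each $C[-N,N]$. Because $ns^2\to\infty$, the interval $[-N/s^2,N/s^2]$ eventually lies between the ends of $J_n$. Then (4.5), which is preserved by the interpolation, gives

$$\sup_{|t|\le N}\big|L_n(t/s^2)-P(t/s^2)\big|\le\alpha_n(1+N)=o_P(1).$$

Thus $M_n=L_n(\cdot/s^2)$ also converges weakly to $V$. The point $s^2\hat\jmath$ maximizes $M_n$ and is tight by Lemma 4.3. The process $V$ tends to $-\infty$ in both directions, so it has a maximizer, which is unique by (b). The theorem follows from (c). □

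**Remark 4.1** Condition (2.2) enters only through Lemma 4.1, whose proof gives $\|\hat A-A\|=O_P(n^{-1/2}/\rho)$ whenever $\sqrt n\,\rho\to\infty$. Theorem 2.2 therefore remains true when the gap closes, provided that $\sqrt n\,(\gamma_d-\gamma_{d+1})\|\boldsymbol\delta_n\|_2\to\infty$.
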